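# Regularized Semi-Discrete Optimal Transport: Noise Tails, Hardness and Exact Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computing many digits of the optimal transport distance between a continuous and a discrete probability measure is #P-hard, and regularization is the customary remedy. Whether it changes the complexity of the problem has been unclear, because the standard algorithms need time polynomial in the inverse accuracy with or without it. We study this question for the regularizers that arise when the cost is perturbed by noise with prescribed marginals. We prove that the optimal value stays #P-hard under entropic and quadratic regularization, even at unit weight. The complexity of sampling from the optimal plan, however, is decided by the tail of the noise. If the noise is bounded, so that the plan is sparse, then sampling with exponentially small error in polynomial time would collapse the polynomial hierarchy, already for two atoms. If the noise has a polynomial tail, as under Chebyshev and Hellinger regularization, then the plan can be sampled *exactly* from samples of the source measure alone. This holds for every source and every bounded cost, and the expected running time is polynomial in the inverse regularization weight and in the inverse mass of the smallest atom. Entropic regularization lies in between. Its plan can be sampled exactly in polynomial time for Lipschitz costs and sources with a Poincaré inequality, whereas general sources require exponentially many samples.

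## 1. Introduction

Optimal transport began with Monge's (1781) problem of moving earth at least cost and was recast as a linear program by Kantorovich (1942). Its *semi-discrete* version couples an arbitrary probability measure $\mu$ with a measure $\nu$ that has finitely many atoms. Many applications only need to draw from the optimal plan. Flow matching trains on pairs drawn from a coupling (see Jeon, 2026), and a matching mechanism must allocate each agent who arrives (Dughmi et al., 2017). Beigi et al. (2025) study such algorithmic transport on product spaces.

Taşkesen, Shafieezadeh-Abadeh and Kuhn (2021) proved that computing the optimal value is #P-hard when $\mu$ is the Lebesgue measure on a hypercube and $\nu$ has two atoms. Their reduction starts from the volume of a knapsack polytope (Dyer and Frieze, 1988) and was later carried over to discrete product measures (Taşkesen et al., 2022). In response they proposed to smooth the problem. Building on the discrete choice model of Natarajan et al. (2009), they showed that noise with prescribed marginals induces an $f$-divergence regularizer. This construction recovers the entropic regularizer (Cuturi, 2013), the quadratic one (Blondel et al., 2018) and the Tsallis family (Muzellec et al., 2017), and it produces new ones.

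The hardness result and the remedy refer to different notions of efficiency. The former excludes running times polynomial in $\log(1/\varepsilon)$, where $\varepsilon$ is the accuracy. The stochastic gradient methods used for the regularized problem (Genevay et al., 2016; Taşkesen et al., 2021) take time polynomial in $1/\varepsilon$, and they achieve this without regularization, too. The error bounds for plug-in estimators (González-Sanz et al., 2026; Gonzalez and Mena, 2026) and for minibatch plans (Jeon, 2026) likewise decay polynomially with the sample size. These results do not tell us whether regularization removes the hardness that motivated it, or which regularizers do.

Events of unknown probability can sometimes be simulated exactly by *Bernoulli factories* (Keane and O'Brien, 1994; Nacu and Peres, 2005; Łatuszyński et al., 2011). Closest to our positive results is the work of Dughmi et al. (2017). They sample exactly from a softmax of unknown expectations and apply this to an entropically regularized matching problem, which they solve approximately. We borrow their idea of using the *mean* of a crude estimator as a reference point. Factories have recently been made efficient for combinatorial polytopes (Paes Leme and Niazadeh, 2026) and used in local matching algorithms (Cohen and Roghani, 2026). Our difficulty is that the transport potentials are not given expectations but solve a nonlinear system of expectations. Multilevel methods estimate such solutions without bias (Blanchet and Glynn, 2015), but their outputs are unbounded and cannot serve as probabilities.

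Our contributions are as follows.

i. We prove that sparse plans are hard to sample. Without regularization, and under each regularizer with bounded noise in Table 1, a polynomial-time sampler with exponentially small error would collapse the polynomial hierarchy. If $\mu$ is accessible only through samples, exact sampling is impossible. The optimal value is #P-hard for these regularizers and for the entropic one.

ii. We construct an exact sampler for analytic noise that is unbounded above. Its running time has exponential tails and is polynomial in a single condition number. Error $\varepsilon$ therefore requires only $\mathcal O(\log(1/\varepsilon))$ samples.

iii. We bound the condition number by a polynomial. For polynomial tails this needs no assumption on $\mu$. For exponential tails a Poincaré inequality suffices, and some assumption is necessary. This classifies all marginal noise models proposed by Taşkesen et al. (2021).

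The polynomials in our bounds have large degrees, and we make no claim of practical efficiency. Section 2 introduces the model and states the classification. Section 3 proves the hardness results, and Section 4 develops the sampler.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\Delta^N$ for the probability simplex and $\lfloor x\rfloor_k$ for the vector $x$ rounded down to $k$ binary digits. A *$p$-coin* shows heads with probability $p$. An *estimator of $a$* is a randomized procedure whose output has mean $a$. Different runs are always independent. Precision parameters $k$ are encoded in unary.

## 2. Regularized Optimal Transport

Let $\mu$ be a probability measure on a Borel set $\mathcal X\subseteq\mathbb R^d$. Let $\nu=\sum_i\nu_i\delta_{y_i}$ be a probability measure on $\mathcal Y=\{y_1,\dots,y_N\}$ with $N\ge2$ and $\nu_{\min}=\min_i\nu_i>0$, and let $\eta$ be the uniform distribution on $\mathcal Y$. For a measurable cost $c:\mathcal X\times\mathcal Y\to[0,c_{\max}]$ and a weight $\lambda>0$ we consider

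$$\overline W(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\ \mathbb E_\pi[c(x,y)]+\lambda D_f(\pi\,\|\,\mu\otimes\eta),\qquad f(t)=\int_0^tF^{-1}(\tau)\,\mathrm d\tau. \tag{1}$$

Here $\Pi(\mu,\nu)$ is the set of couplings, $D_f$ is the $f$-divergence, and $F$ is an increasing *marginal generating function*. If $F$ has a root, we set $F=0$ to the left of it. By Taşkesen et al. (2021, Lemma 3.2 and Theorem 3.7),

$$\overline W(\mu,\nu)=\max_{\phi\in\mathbb R^N}\ \nu^\top\phi-H(\phi),\qquad H(\phi)=\mathbb E_\mu\Big[\max_{p\in\Delta^N}\sum_i(\phi_i-c(x,y_i))p_i-\lambda D_f(p\|\eta)\Big]. \tag{2}$$

The inner maximum is the best-case expected utility of a choice among $N$ alternatives whose utilities are perturbed by noise with marginals $\mathbb P(z_i>s)=\min\{1,F(-s/\lambda)/N\}$. Table 1 lists the models of that paper. The parameter $q$ is a fixed rational number, and $q=\frac12$ gives the Hellinger divergence.

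| Noise | $F(s)$ | Regularizer | Upper tail |
|---|---|---|---|
| Uniform | $(s+1)/2$ | $\chi^2$ (quadratic) | bounded |
| Pareto, $q>1$ | $((1+(q-1)s)/q)^{1/(q-1)}$ | Tsallis | bounded |
| Hyperbolic cosine | $\sinh(s-\sqrt2+1+\operatorname{arcsinh}1)$ | hyperbolic | bounded |
| Exponential | $e^{s-1}$ | entropic | exponential |
| Pareto, $0<q<1$ | $((1-(1-q)s)/q)^{-1/(1-q)}$ | Tsallis | polynomial |
| $t$-distribution | $\frac N2(1+v/\sqrt{1+v^2})$, $v=s-\sqrt{N-1}$ | Chebyshev | polynomial |

*Table 1: Noise models and the regularizers they induce.*

The objective in (2) is invariant under constant shifts of $\phi$ and tends to $-\infty$ as $\max_i\phi_i-\min_i\phi_i\to\infty$. Hence the maximum is attained. Put $r(y_i)=N\nu_i$. After division by $\lambda$, the optimality conditions yield potentials $\phi^\star$ and $\psi^\star$ such that $s^\star(x,y)=\phi^\star(y)-\psi^\star(x)-c(x,y)/\lambda$ satisfies

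$$\mathbb E_{y\sim\eta}[F(s^\star(x,y))]=1\quad\forall x\in\mathcal X,\qquad \mathbb E_{x\sim\mu}[F(s^\star(x,y))]=r(y)\quad\forall y\in\mathcal Y. \tag{3}$$

Conversely, every solution of (3) is dual optimal. The optimal plan $\pi^\star$ is unique because $f$ is strictly convex, and its density with respect to $\mu\otimes\eta$ is $F(s^\star)$. This density can vanish only if the noise is bounded above.

A *cube instance* has rational data, $\mu$ equal to the Lebesgue measure on $[0,1]^d$, $c(x,y)=\|x-y\|^2$ and $\|y_i\|\le1$. We call sampling *tractable* if some randomized Turing machine has the following two properties. Given a cube instance and $k$, it always stops after a time polynomial in the input length, $1/\lambda$ and $1/\nu_{\min}$. Its output is within total variation distance $2^{-k}$ of the law of $(\lfloor x\rfloor_k,y)$ under $\pi^\star$.

**Theorem 2.1 (Classification).** Sampling is tractable for the three models of Table 1 with unbounded noise. Unless the polynomial hierarchy collapses, it is intractable for the three models with bounded noise and for the unregularized problem.

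The second assertion is Theorem 3.1. The first is proved in Section 4.4.

## 3. Hardness of Regularized Optimal Transport

Throughout this section $\lambda=1$. Hardness is thus not caused by a vanishing regularization weight.

### 3.1. Sampling from Sparse Plans

In this subsection the regularizer is absent or has bounded noise.

**Theorem 3.1 (Hardness of sampling).** There is a constant $t_0>0$ such that, if sampling is tractable for instances with $N=2$ and $\nu_{\min}\ge t_0$, then $\mathrm P^{\#\mathrm P}\subseteq\mathrm{BPP}^{\mathrm{NP}}$, and the polynomial hierarchy collapses to its third level.

To prove this, we show that a sampler and an NP oracle can together locate the edge of the support of $\pi^\star$, and that this location encodes a counting problem. The use of approximate counting against samplers is familiar from Aaronson and Arkhipov (2013).

Let $y_1=-y_2=w/4$ for a vector $w>0$, so that $c(x,y_2)-c(x,y_1)=w^\top x$. By (3), the conditional probability of $y_1$ given $x$ equals $\sigma(w^\top x-b)$, where $b=\phi_2^\star-\phi_1^\star+F^{-1}(0)-F^{-1}(2)$. Here $\sigma$ is the inverse of

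$$V(p)=F^{-1}(2p)-F^{-1}(0)+F^{-1}(2)-F^{-1}(2-2p),\qquad p\in[0,1],$$

extended by $0$ on the left and by $1$ on the right. Without regularization the same formula holds for some $b$ with $\sigma=\mathbb 1_{(0,\infty)}$. In either case the threshold $b$ is optimal exactly if $\nu_1$ equals

$$t(b)=\mathbb E_\mu[\sigma(w^\top x-b)].$$

As $\sigma$ is a distribution function and $w^\top x$ has density at most $1/\|w\|_\infty$, the function $t$ is non-increasing and $1/\|w\|_\infty$-Lipschitz.

**Lemma 3.2 (Behavior at the edge).** There are integers $C,C'\ge1$ and a rational $v_0\in(0,\frac12]$ such that $\sigma$ is smooth on $(0,v_0]$, with $\sigma(v)\ge v^C$ and $|\sigma^{(C+1)}(v)|\le v^{-C'}$.

*Proof.* The unregularized case is trivial. In the other cases $F^{-1}$ is smooth with positive derivative on $(0,2]$. The explicit formulas show that, on $(0,\frac12]$, we have $V(p)=\mathcal O(p^\alpha)$ for some $\alpha>0$ and $V^{(j)}(p)=\mathcal O(p^{-j})$ for every $j$. Moreover, $V'(p)\ge2(F^{-1})'(2-2p)$ is bounded away from zero. The first bound follows for any $C>1/\alpha$ and small $v_0$. The second follows because $\sigma^{(C+1)}(v)$ is a polynomial in $1/V',V'',\dots,V^{(C+1)}$, evaluated at $p=\sigma(v)\ge v^C$. ∎

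Fix a rational $t_0\in(0,\sigma(v_0/7)/72]$.

**Lemma 3.3.** Computing $t(b)$ to within $2^{-k}$ is #P-hard, even if $\|w\|_1\le v_0$, $\|w\|_\infty\ge v_0/2$, $v_0/4\le b\le\|w\|_1$ and $2t_0\le t(b)\le1-2t_0$.

*Proof.* Counting the perfect matchings of a graph on $\{1,\dots,n\}$ is #P-hard (Valiant, 1979). Create an item of size $(n+1)^i+(n+1)^j$ for each edge $\{i,j\}$ and one item of size $1$. Put $B_0=\sum_{i=1}^n(n+1)^i$. Choose an integer $G$ larger than $B_0$ and than the total size, and add two large items of sizes $2G$ and $4G$. Let $a\in\mathbb N^d$ be the vector of all sizes, and set

$$N_B=\sum_{v\in\{0,1\}^d:\ a^\top v=B}(-1)^{d-\|v\|_1}.$$

For $B_1=2G+B_0$ the solutions correspond to the perfect matchings and have equal cardinalities, so $|N_{B_1}|$ is the number sought. For $B_2=2G+1$ we have $|N_{B_2}|=1$.

Put $g=v_0/(7G)$ and $w=ga$, and consider $b\in[2Gg,4Gg]$. If both coordinates of $x$ that belong to the large items are at most $1/6$, then $w^\top x\le b$. If both are at least $5/6$, then $w^\top x\ge b+v_0/7$. Each event has probability $1/36$, and so all conditions of the lemma hold.

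Let $\Psi$ be the $d$-fold primitive of $\sigma$ that vanishes on $(-\infty,0]$. Integrating one coordinate at a time gives

$$t(b)\prod_jw_j=\sum_{v\in\{0,1\}^d}(-1)^{d-\|v\|_1}\Psi(w^\top v-b).$$

Set $J=d+C+1$. For $0<h\le g/(2J)$ and $B\in\{B_1,B_2\}$ define

$$S_B=\Big(\prod_jw_j\Big)\sum_{l=0}^J(-1)^l\binom Jl\,t\big(gB+(l-1)h\big).$$

A vertex $v$ with $a^\top v<B$ contributes nothing to $S_B$. A vertex with $a^\top v=B$ contributes $(-1)^{d-\|v\|_1}\Psi(h)$. Any other vertex contributes a finite difference of $\Psi$ of order $J$ with nodes in $[g/2,v_0]$, whose modulus is at most $h^J(2/g)^{C'}$ by Lemma 3.2. The same lemma gives $\Psi(h)\ge h^{d+C}/(d+C)!$. Therefore

$$|S_B/\Psi(h)-N_B|\le2^d(d+C)!\,(2/g)^{C'}h.$$

A step $h$ of polynomial bit length makes this at most $2^{-d-4}$. Polynomially many digits of $t$ keep the numerical error in $S_B/\Psi(h)$ below the same bound. Since $|N_{B_1}|\le2^d$, rounding $|S_{B_1}/S_{B_2}|$ yields the number of perfect matchings. ∎

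*Proof of Theorem 3.1.* Let $w$ and $b$ be as in Lemma 3.3, let $0<\varepsilon\le v_0/12$, and choose $k$ with $2^{-k}\le\varepsilon^{d+C}/10$. For a trial value $\nu_1\in[t_0,1-t_0]$, let $b'$ be the optimal threshold and consider the event

$$E=\{y=y_1,\ w^\top\lfloor x\rfloor_k\le b-\varepsilon\}.$$

If $\nu_1<t(b)$, then $b'>b$. As $w^\top x\le b$ on $E$, we get $\pi^\star(E)=0$.

If $\nu_1>t(b)+6\varepsilon/v_0$, then $b'<b-3\varepsilon$ by the Lipschitz bound. Every $x$ with all coordinates between $(b-2\varepsilon)/\|w\|_1$ and $(b-\varepsilon)/\|w\|_1$ then has $w^\top x\le b-\varepsilon$ and is sent to $y_1$ with probability at least $\sigma(\varepsilon)$. These points form a cube of side at least $\varepsilon$, so $\pi^\star(E)\ge\varepsilon^{d+C}$.

The sampler therefore produces $E$ with probability at most $0.1\,\varepsilon^{d+C}$ in the first case and at least $0.9\,\varepsilon^{d+C}$ in the second. The acceptance probability of a polynomial-time machine can be approximated within a factor of two in randomized polynomial time with an NP oracle (Stockmeyer, 1985). This distinguishes the two cases, and bisection over $\nu_1$ finds $t(b)$ to within $\mathcal O(\varepsilon)$ in time polynomial in $\log(1/\varepsilon)$. Lemma 3.3 now gives the inclusion. The collapse follows from $\mathrm{PH}\subseteq\mathrm P^{\#\mathrm P}$ (Toda, 1991) and $\mathrm{BPP}^{\mathrm{NP}}\subseteq\Sigma_3^p$ (Lautemann, 1983). ∎

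No complexity assumption is needed if $\mu$ is known only through samples. Suppose that an algorithm reads at most $n$ samples and has output laws $Q$ and $Q'$ for two equivalent sources $\mu$ and $\mu'$. The Cauchy-Schwarz inequality gives, for every event $E$,

$$Q(E)^2\le Q'(E)\Big(\int\frac{\mathrm d\mu}{\mathrm d\mu'}\,\mathrm d\mu\Big)^n. \tag{4}$$

**Proposition 3.4 (Sample complexity).** Let $\mu_\theta$ have density $1+\theta(2x-1)$ on $[0,1]$, where $\theta\in[0,\frac12]$ is unknown. There is a two-point measure $\nu$ such that no almost surely terminating algorithm samples $\pi^\star$ exactly for all $\theta$. Total variation error $\varepsilon$ for all $\theta$ requires a budget of $\Omega(\varepsilon^{-1/(C+1)})$ samples.

*Proof.* Take $w=v_0$, and choose $\nu$ so that $b_0=v_0/2$ is optimal for $\mu_0$. Under $\mu_\theta$ the value $t(b_0)$ increases by a positive multiple of $\theta$, while $t$ remains $2/v_0$-Lipschitz. The optimal threshold is thus at least $b_0+c_1\theta$ for a constant $c_1\in(0,v_0]$.

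The event $E=\{y=y_1,\ v_0x\le b_0+c_1\theta\}$ has probability zero under the plan for $\mu_\theta$. By Lemma 3.2, it has probability at least $c_2\theta^{C+1}$ under the plan for $\mu_0$, where $c_2>0$. The output laws of a terminating algorithm under the equivalent sources $\mu_0$ and $\mu_\theta$ have the same null sets, which excludes exactness.

For $\mu=\mu_0$ and $\mu'=\mu_\theta$ the integral in (4) is at most $1+\theta^2$. Choosing $\theta=1/(2\sqrt n)$ gives $c_2\theta^{C+1}\le\varepsilon+\sqrt{2\varepsilon}$, and the bound follows. ∎

### 3.2. Computing Optimal Values

**Theorem 3.5 (Hardness of regularized values).** For the entropic regularizer and for the three regularizers with bounded noise, computing $\overline W(\mu,\nu)$ to within $2^{-k}$ is #P-hard on cube instances with $\lambda=1$ and $\nu_{\min}=\Omega(1/N)$.

*Proof.* By (2), we have $H(\phi)=\max_\nu\{\nu^\top\phi-\overline W(\mu,\nu)\}$, and the maximum is attained at $\nu=\nabla H(\phi)$. A bounded concave function on an explicit polytope can be maximized to $k$ digits with polynomially many approximate evaluations (Grötschel et al., 1988, §4.3). An oracle for $\overline W$ thus yields $H(\phi)$ whenever all entries of $\nabla H(\phi)$ are $\Omega(1/N)$. For bounded noise and $N=2$, the derivative $\partial H/\partial\phi_1=t(b)$ is Lipschitz and can be obtained from a difference quotient. Lemma 3.3 settles these cases.

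For the entropic regularizer, $H(\phi)=\mathbb E_\mu\log\big(\frac1N\sum_ie^{\phi_i-\|x-y_i\|^2}\big)$. Take a graph with $d=2m\ge4$ vertices. Let $v_1,\dots,v_n$ be the incidence vectors of its edges together with $(-1,\dots,-1)$. For $0<s\le1/d$ and $a\in[\frac12,1]$, use the atoms $y_i=sv_i/2$ with $\phi_i=\|y_i\|^2+\log(a/n)$, and one more atom at the origin with potential $0$. Since $|sv_i^\top x|\le1$, all entries of $\nabla H(\phi)$ exceed $1/(21n)$. Up to a known constant, $H(\phi)$ equals

$$\Lambda(a,s)=\mathbb E_\mu\log(1+aZ_s),\qquad Z_s=\frac1n\sum_ie^{sv_i^\top x}\in[1/e,e].$$

We now extrapolate twice, using the following fact. Let a function be holomorphic and at most exponentially large on a disc of fixed radius, and suppose we can evaluate it to any precision on a short real interval starting at the center. Forward differences with an exponentially small step then give polynomially many Taylor coefficients to polynomially many digits. The Taylor series converges geometrically on any fixed smaller concentric disc, so we obtain the values and derivatives there.

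The function $\Lambda(\cdot,s)$ is holomorphic and bounded on $|a-\frac12|\le\frac34$. Its derivative of order $m+1$ at $a=0$ is $(-1)^mm!\,\mathbb E_\mu Z_s^{m+1}$. This moment is an entire function of $s$ bounded by $e^{(m+1)d|s|}$. Using the disc of radius $14$ around $1/(2d)$, we can evaluate it at $s=2\pi\mathrm i$. There it equals $n^{-m-1}$ times the number of $(m+1)$-tuples of vectors $v_i$ with sum zero.

Adding up all coordinates shows that such a tuple contains $(-1,\dots,-1)$ exactly once. Its other entries must form a perfect matching. The number of tuples is thus $(m+1)!$ times the number of perfect matchings. ∎

We do not know whether Theorem 3.5 extends to the two models with polynomial tails.

## 4. Exact Sampling from Regularized Plans

We now access $\mu$ only through samples. A *step* is a real arithmetic operation or comparison, a draw from $\mu$ or from the uniform distribution on $[0,1]$, or an evaluation of $c$, $\exp$, $\ell=\log F$ or $\ell'$. A random time $\tau$ has *scale* $S$ if $\mathbb E\,e^{\tau/S}\le2$. In this case $\mathbb E\tau\le S$, and $\tau\le S\log(2/\varepsilon)$ with probability at least $1-\varepsilon$.

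Let $\mathcal Z$ be the disjoint union of $\mathcal X$ and $\mathcal Y$, equipped with the probability measure $m=(\mu+\eta)/2$. For a function $\omega$ on $\mathcal Z$ put $s_\omega(x,y)=\omega(y)-\omega(x)-c(x,y)/\lambda$. Let $\omega^\star$ equal $\psi^\star$ on $\mathcal X$ and $\phi^\star$ on $\mathcal Y$, so that $s^\star=s_{\omega^\star}$.

**Assumption 4.1 (Condition number).** We are given $K\ge2$ and a closed interval $I\subseteq[-K,K]$ with the following properties.

(i) **Bounded data:** We have $c/\lambda\le K$, $|\omega^\star|\le K$ and $1/K\le r\le K$, and all values of $s^\star$ lie in $I$.

(ii) **Analytic noise:** The function $\ell$ is holomorphic on a neighborhood of the rectangle $\mathcal Q=\{\zeta:\operatorname{dist}(\operatorname{Re}\zeta,I)\le1/K,\ |\operatorname{Im}\zeta|\le1/K\}$. We have $|\ell|,|\ell'|\le K$ on $\mathcal Q$, and $F\le K$ and $\ell'\ge1/K$ on $\mathcal Q\cap\mathbb R$.

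(iii) **Spectral gap:** Every bounded measurable $u:\mathcal Z\to\mathbb R$ satisfies $\operatorname{Var}_m(u)\le K\,\mathbb E_{\pi^\star}[(u(x)-u(y))^2]$.

**Theorem 4.2 (Exact sampling).** Under Assumption 4.1 there is an algorithm that, given any $x\in\mathcal X$, returns a sample whose law is exactly $\pi^\star(\cdot\,|\,x)$. Its running time has scale $K^{\mathcal O(1)}$ with a universal exponent.

Drawing $x$ from $\mu$ first gives an exact sample from $\pi^\star$. The proof has three parts. Section 4.1 turns a bounded estimator of $s$ into a coin with probability proportional to $F(s)$. Section 4.2 constructs an estimator whose mean is close to $\omega^\star$. Section 4.3 removes the remaining bias by a subcritical recursion.

### 4.1. Coins with Prescribed Probabilities

The first lemma shows that polynomial scales survive a bounded number of nested calls. It is a quantitative form of Nacu and Peres (2005, Proposition 12).

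**Lemma 4.3 (Composition).** Suppose that the number $n$ of calls made by a procedure has scale $S_1\ge1$, and that the duration $\tau_j$ of each call has scale $S_2$ conditionally on the past. Then $\sum_{j\le n}\tau_j$ has scale $2S_1S_2$.

*Proof.* By Jensen's inequality, $X_l=2^{-l/S_1}\exp(\sum_{j\le l}\tau_j/(S_1S_2))$ is a supermartingale. Optional stopping and the Cauchy-Schwarz inequality give

$$\mathbb E\exp\Big(\sum_{j\le n}\frac{\tau_j}{2S_1S_2}\Big)\le(\mathbb EX_n)^{1/2}(\mathbb E\,2^{n/S_1})^{1/2}\le\sqrt2.\qquad∎$$

The next lemma is the linear factory of Nacu and Peres (2005) in a convenient form. Appendix A contains a proof with explicit bounds. Here and below, one run of a given estimator counts as one step.

**Lemma 4.4 (Range reduction).** Let $\varepsilon>0$ and $-B\le\alpha<\beta\le B$. From an estimator with values in $[-B,B]$ whose mean $a$ lies in $[\alpha+4\varepsilon,\beta-4\varepsilon]$, one can generate a variable with values in $\{\alpha,\beta\}$ and mean $a$. The number of steps has scale $\mathcal O((B/\varepsilon)^4)$.

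From now on let $M=6K^2$.

**Lemma 4.5 (Analytic coins).** Suppose that $\operatorname{dist}(s,I)\le1/(2K)$ and that we have an estimator of $s$ with values in $[-10K,10K]$. Then we can flip an $F(s)/(3K)$-coin and an $F'(s)/M$-coin in a number of steps of scale $K^{\mathcal O(1)}$.

*Proof.* For $g\in\{\ell,\ell'\}$, Cauchy's formula reads

$$g(s)=\frac1{2\pi\mathrm i}\oint_{\partial\mathcal Q}g(\zeta)\,\frac{\bar\zeta-s}{|\zeta-s|^2}\,\mathrm d\zeta.$$

Fix $\zeta\in\partial\mathcal Q$, and put $\theta=1/(256K^4)$ and $v=|\zeta-s|^2/(32K^2)\in[2\theta,\frac12]$. Two independent estimates of $s$ give a bounded estimator of $v$. Lemma 4.4 then gives a coin with probability $(1-v)/(1-\theta)\in[\frac12,1-\theta]$.

Draw $j\ge0$ with probability $\theta(1-\theta)^j$ and flip this coin $j$ times. Return $1/\theta$ if all flips show heads, and return $0$ otherwise. The mean is $\sum_j(1-v)^j=1/v$. Drawing $\zeta$ uniformly from $\partial\mathcal Q$, multiplying independent estimates and taking the real part, we obtain an estimator of $g(s)$ bounded by $K^{\mathcal O(1)}$.

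Lemma 4.4 now provides coins with probabilities

$$p_1=\frac{\log(3K)-\ell(s)}{4K}\in\Big[\frac1{4K},\frac34\Big]\qquad\text{and}\qquad p_2=\frac{\ell'(s)}{2K}\in\Big[\frac1{2K^2},\frac12\Big].$$

Flip the $p_1$-coin a Poisson number of times with mean $4K$. All flips show tails with probability $e^{-4Kp_1}=F(s)/(3K)$. Requiring in addition that the $p_2$-coin shows heads gives probability $F'(s)/M$. Lemma 4.3 bounds the number of steps. ∎

### 4.2. An Anchor for the Potentials

Any estimate computed from finitely many samples may be far from $\omega^\star$. Its mean, however, is a deterministic function that is certainly close to $\omega^\star$, and it comes with an estimator. We call this function the *anchor*.

**Lemma 4.6 (Anchor).** For $0<\varepsilon\le1/K$ there is a procedure that, given $z\in\mathcal Z$, returns $\hat\omega(z)\in[-4K,4K]$ in $(K/\varepsilon)^{\mathcal O(1)}$ steps, such that $\omega_0(z)=\mathbb E\hat\omega(z)$ satisfies

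$$\|\delta\|_\infty\le6\varepsilon,\qquad\text{where}\quad\delta=\omega^\star-\omega_0-\int(\omega^\star-\omega_0)\,\mathrm dm.$$

*Proof.* Let $\tilde F(s)$ be the value of $F$ at the projection of $s$ onto $\mathcal Q\cap\mathbb R$. This function is non-decreasing and $K^2$-Lipschitz, with values in $(0,K]$. Since $1/K\le\ell'\le K$ on $\mathcal Q\cap\mathbb R$,

$$|\tilde F(s+t)-F(s)|\ge\frac{F(s)}{3K}\min\{|t|,1/K\}\qquad\forall s\in I,\ t\in\mathbb R. \tag{5}$$

Let $\Phi$ be a primitive of $\tilde F$. The convex functional $h(\omega)=\mathbb E_{\mu\otimes\eta}\Phi(s_\omega)+\mathbb E_\mu\omega-\mathbb E_\nu\omega$ on $L^2(\mu+\eta)$ has gradient $-e_\omega$, where

$$e_\omega(x)=\mathbb E_{y\sim\eta}\tilde F(s_\omega(x,y))-1,\qquad e_\omega(y)=r(y)-\mathbb E_{x\sim\mu}\tilde F(s_\omega(x,y)). \tag{6}$$

By (3), $\omega^\star$ minimizes $h$. Replacing each expectation in (6) by one sample gives an unbiased stochastic gradient that is pointwise bounded by $K$.

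Run $n$ stochastic gradient steps of size $n^{-1/2}$ from the origin, clipping all values to $[-K,K]$ after each step. The standard bound for projected stochastic gradient descent (Nemirovski et al., 2009), which holds in any Hilbert space, shows that the averaged iterate $\bar\omega$ satisfies $\mathbb Eh(\bar\omega)-h(\omega^\star)\le2K^2/\sqrt n$. We can evaluate $\bar\omega$ at any point in $\mathcal O(n^2)$ steps by tracking the iterates at that point and at the $2n$ samples.

Put $u=\bar\omega-\omega^\star$ and $\kappa=\int u\,\mathrm dm$. As $|u(y)-u(x)|\le4K$, relations (3) and (5) and Assumption 4.1(iii) give

$$h(\bar\omega)-h(\omega^\star)=\mathbb E_{\mu\otimes\eta}\int_0^{u(y)-u(x)}\big(\tilde F(s^\star+t)-F(s^\star)\big)\,\mathrm dt\ge\frac{\mathbb E_{\pi^\star}[(u(y)-u(x))^2]}{24K^3}\ge\frac{\operatorname{Var}_m(u)}{24K^4}.$$

Hence $\mathbb E\operatorname{Var}_m(u)\le48K^6/\sqrt n$.

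It remains to make this bound pointwise. Let $G(v)$ be the expression (6) for $e_{\bar\omega}(z)$, with $\bar\omega(z)$ replaced by $v$ and the expectation replaced by an average over $n$ fresh samples. Let $G^\circ(v)$ be the same expression with the exact expectation and with $\omega^\star+\kappa$ in place of $\bar\omega$. Both functions are non-increasing, and $G^\circ$ vanishes at $v^\star=\omega^\star(z)+\kappa\in[-3K,3K]$. By (3) and (5),

$$G^\circ(v^\star-\varepsilon)\ge\frac\varepsilon{3K^2}\qquad\text{and}\qquad G^\circ(v^\star+\varepsilon)\le-\frac\varepsilon{3K^2}.$$

At these two points, $\mathbb E|G-G^\circ|\le2K^2\,\mathbb E\sqrt{\operatorname{Var}_m(u)}+K/\sqrt n\le15K^5n^{-1/4}$. By Markov's inequality, $G$ has the same signs there as $G^\circ$, except with probability $90K^7/(\varepsilon n^{1/4})$.

Let $\hat\omega(z)$ be the result of a bisection for the root of $G$ on $[-4K,4K]$ with tolerance $\varepsilon$. If the signs agree, then $|\hat\omega(z)-v^\star|\le2\varepsilon$. A polynomially large $n$ thus ensures that $\mathbb E|\hat\omega(z)-v^\star|\le3\varepsilon$. We conclude that $|\omega_0(z)-\omega^\star(z)-\mathbb E\kappa|\le3\varepsilon$ for every $z$, which implies the claim. ∎

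### 4.3. Recursive Correction

Write $s_0=s_{\omega_0}$ and $e=e_{\omega_0}$, and note that $s^\star(x,y)=s_0(x,y)+\delta(y)-\delta(x)$. We will construct an estimator of $\delta$ with values in a small interval $[-\rho,\rho]$. For a measurable $\delta':\mathcal Z\to[-\rho,\rho]$ define

$$A(x,y)=A(y,x)=\frac1M\int_0^1F'\big(s_0(x,y)+t(\delta'(y)-\delta'(x))\big)\,\mathrm dt,$$

and set $A=0$ on $\mathcal X^2$ and on $\mathcal Y^2$.

Consider the following Markov chain on $\mathcal Z$. From $z$ it proposes $z'\sim\eta$ if $z\in\mathcal X$ and $z'\sim\mu$ if $z\in\mathcal Y$, and it accepts the proposal with probability $A(z,z')$. Let $P$ be its transition operator, and let $D(z)=\int2A(z,\cdot)\,\mathrm dm$ be the probability of a move. For $T\in\mathbb N$ set

$$k(z,z')=\sum_{t=0}^{T-1}(1-D(z'))^{T-1-t}\,\big[P^t\,2A(\cdot,z')\big](z).$$

Conditioning on the time of the last move shows that

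$$P^Tu(z)=(1-D(z))^Tu(z)+\int k(z,z')u(z')\,\mathrm dm(z'). \tag{7}$$

**Lemma 4.7 (Linearization and mixing).** Suppose that $\|\delta\|_\infty\le\rho\le1/(8K)$.

(i) If $\delta'=\delta$, then $\delta=e/M+P\delta$. In particular, $|e|/M\le\|\delta\|_\infty/3$.

(ii) There is $T=K^{\mathcal O(1)}$, depending only on $K$, such that $(1-D)^T\le1/64$ and $|k-1|\le1/64$ everywhere, for every choice of $\delta'$.

*Proof.* All arguments of $F'$ in the definition of $A$ lie within $4\rho\le1/(2K)$ of $s^\star$. Assumption 4.1(ii) therefore gives

$$F(s^\star)/(12K^3)\le A\le1/6\qquad\text{on }\mathcal X\times\mathcal Y. \tag{8}$$

For $\delta'=\delta$ we have $F(s^\star)-F(s_0)=MA(x,y)(\delta(y)-\delta(x))$. Substituting this into (3) yields $e+M(P\delta-\delta)=0$ on both parts of $\mathcal Z$. Together with $D\le1/6$, this proves (i).

As for (ii), the operator $P$ is self-adjoint on $L^2(m)$, and

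$$\langle u,u-Pu\rangle=\tfrac12\,\mathbb E_{\mu\otimes\eta}[A(x,y)(u(x)-u(y))^2].$$

Put $\gamma=1/(24K^4)$. By (8) and Assumption 4.1(iii), this quantity lies between $\gamma\operatorname{Var}_m(u)$ and $\frac13\langle u,u\rangle$. Hence $P$ contracts centered functions in $L^2(m)$ by the factor $1-\gamma$. Relations (3) and (8) also give $D\ge\gamma$.

Let $u$ be centered with $|u|\le1$. Conditioning on the time $j+1$ of the first move and using $2A\le1$, we find

$$|P^tu(z)|\le(1-\gamma)^t+\sum_{j<t}(1-\gamma)^j\|P^{t-1-j}u\|_{L^2(m)}\le(t+1)(1-\gamma)^{t-1}.$$

Apply this to $u=2A(\cdot,z')-D(z')$. Since $\sum_{t<T}(1-D)^{T-1-t}D=1-(1-D)^T$, we obtain $|k-1|\le2T^2(1-\gamma)^{T-2}$. A suitable $T=\mathcal O(\gamma^{-1}\log\gamma^{-1})$ completes the proof. ∎

Iterate (i) and use (7) together with $\int\delta\,\mathrm dm=0$. For $\delta'=\delta$ we obtain

$$\delta(z)=\sum_{t=0}^{T-1}\frac{P^te(z)}M+(1-D(z))^T\delta(z)+\int(k(z,z')-1)\,\delta(z')\,\mathrm dm(z'). \tag{9}$$

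The unknown $\delta$ enters the right-hand side explicitly with small coefficients, and implicitly through $A$. Algorithm 1 estimates the right-hand side while calling itself only rarely.

> **Algorithm 1.** $\mathrm{Correct}(z)$
>
> 1. Simulate the chain $Z_0=z,Z_1,\dots,Z_{T-1}$. For each $t<T$ draw $E_t\in\{\pm\rho/(2T)\}$ with mean $e(Z_t)/M$.
> 2. With probability $\frac12$ let $z'=z$, and let $\vartheta$ denote $2(1-D(z))^T$. Otherwise draw $z'\sim m$, and let $\vartheta$ denote $2(k(z,z')-1)$. Draw $\hat\vartheta\in\{\pm1/16\}$ with mean $\vartheta$.
> 3. With probability $\frac18$ set $E_T=8\hat\vartheta\cdot\mathrm{Correct}(z')$. Otherwise set $E_T=0$.
>
> **Output:** $E_0+\dots+E_T\in[-\rho,\rho]$.

The quantities $A$, $e$ and $\vartheta$ are never computed. They are simulated as follows.

- **An $A(x,y)$-coin.** Let $\xi(z)$ return $\mathrm{Correct}(z)/\rho$ with probability $\rho$ and $0$ otherwise, so that $|\xi|\le1$. Draw $t$ uniformly from $[0,1]$. Flip the $F'/M$-coin of Lemma 4.5 with the estimator $\hat\omega(y)-\hat\omega(x)-c(x,y)/\lambda+t(\xi(y)-\xi(x))$. These coins let us run the chain, and one proposal from $z$ gives a $(1-D(z))$-coin.

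- **The variables $E_t$.** One proposal and one $F(s_0)/(3K)$-coin give a bounded estimator of (6). Apply Lemma 4.4 to it. No call to $\xi$ is involved.

- **The variable $\hat\vartheta$.** The power $(1-D(z))^T$ is estimated by $T$ coins. To estimate $k(z,z')$, draw $t$ uniformly from $\{0,\dots,T-1\}$ and run a fresh chain from $z$ to $Z_t$. Flip one $A(Z_t,z')$-coin and $T-1-t$ coins with probability $1-D(z')$. Return $2T$ if all show heads and $0$ otherwise. Then apply Lemma 4.4.

*Proof of Theorem 4.2.* We first replace the recursive calls by an arbitrary *oracle*, that is, a probability kernel from $\mathcal Z$ to $[-\rho,\rho]$. Let $\delta'$ be its mean. Assume that $\rho\le1/(8K)$ and $\|\delta\|_\infty\le\rho/(2T)$. Then $|e|/M\le\rho/(6T)$ and $|\vartheta|\le1/32$ by Lemma 4.7. The hypotheses of Lemmas 4.4 and 4.5 thus hold at every use, whatever the oracle. If $\delta'=\delta$, then the output has mean $\delta(z)$ by (9).

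Let $n_\xi$ be the number of evaluations of $\xi$ in one run. They occur only within $A$-coins, and all ranges and margins relevant to those coins and to $\hat\vartheta$ depend only on $K$. By Lemma 4.3, $n_\xi$ has a scale $S_1=K^{\mathcal O(1)}$ that *does not depend on $\rho$*, on the anchor or on the oracle. We may take $S_1\ge K$.

Now set $\rho=1/(63S_1)$, and use the anchor of Lemma 4.6 with $\varepsilon=\rho/(12T)$. Both assumptions above then hold. The number $\tau_0$ of steps in one run, counting each oracle call as one step, has a scale $S_0=K^{\mathcal O(1)}$.

Let $n'$ and $n''$ count the oracle calls made through $\xi$ and in line 3, respectively. Then $\mathbb E\,8^{n''}=15/8$. Each evaluation of $\xi$ calls the oracle with probability $\rho$, so $\mathbb E[64^{n'}(1+63\rho)^{-n_\xi}]\le1$ by optional stopping. The Cauchy-Schwarz inequality gives $\mathbb E\,8^{n'}\le(\mathbb E\,e^{n_\xi/S_1})^{1/2}\le2$. With $\theta=1/(3S_0)$, Hölder's inequality now shows that

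$$\mathbb E\big[e^{\theta\tau_0}\,2^{n'+n''}\big]\le2\qquad\text{for every oracle and every }z. \tag{10}$$

Next, let $\mathrm{Correct}_0(z)$ be the ideal procedure that returns $\delta(z)$ in zero time. Let $\mathrm{Correct}_{j+1}$ be Algorithm 1 with oracle $\mathrm{Correct}_j$. By induction, all these procedures have mean $\delta$. We claim that their total running times $\tau^{(j)}$ satisfy $\mathbb E\,e^{\theta\tau^{(j)}}\le2$.

Suppose this holds for $j$. Reweight the joint law of the output and the running time of $\mathrm{Correct}_j(z)$ by $e^{\theta\tau^{(j)}}$. The output under the normalized law defines another oracle, and all normalizing constants are at most $2$. Hence $\mathbb E\,e^{\theta\tau^{(j+1)}}$ is at most the left-hand side of (10) for that oracle, and the claim follows.

The actual recursion agrees with $\mathrm{Correct}_j$ unless it reaches depth $j$. This takes at least $j$ steps and so has probability at most $2e^{-\theta j}$. Letting $j\to\infty$, we see that $\mathrm{Correct}$ terminates almost surely and has mean $\delta$. By Fatou's lemma, its running time has scale $1/\theta$.

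Finally, $\hat\omega(y)-\hat\omega(x)-c(x,y)/\lambda+\mathrm{Correct}(y)-\mathrm{Correct}(x)$ is an estimator of $s^\star(x,y)$ with values in $[-10K,10K]$. Given $x$, repeatedly draw $y\sim\eta$ and accept it with the $F(s^\star(x,y))/(3K)$-coin of Lemma 4.5. By (3), each trial succeeds with probability $1/(3K)$, and the accepted point has law $\pi^\star(\cdot\,|\,x)$. Lemma 4.3 bounds the running time. ∎

### 4.4. Noise with Polynomial and Exponential Tails

It remains to bound $K$. Put $R=c_{\max}/\lambda$ and note that $N\le1/\nu_{\min}$.

**Lemma 4.8.** For the three models with unbounded noise, Assumptions 4.1(i) and (ii) hold with an explicit interval $I$ and with $K$ polynomial in $R$ and $1/\nu_{\min}$.

*Proof.* If $\psi^\star(x)>\psi^\star(x')+R$, then $s^\star(x,\cdot)<s^\star(x',\cdot)$, which contradicts (3). Thus $\psi^\star$ varies by at most $R$, and $s^\star(\cdot,y)$ varies by at most $2R$. The second equation in (3) then gives $|s^\star(x,y)-F^{-1}(r(y))|\le2R$, and the first gives $F(s^\star)\le N$.

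As $N\nu_{\min}\le r\le N(1-\nu_{\min})$, the values $F^{-1}(r(y))$ are polynomially bounded in all three models. Let $I$ be the smallest interval containing all intervals $F^{-1}(r(y))+[-2R,2R]$, cut off at $F^{-1}(N)$ if this number is finite. Normalizing $\psi^\star$ to vanish at one point bounds $\omega^\star$ and proves (i).

Condition (ii) is immediate for $\ell(s)=s-1$. In the Pareto model, $\ell'(s)=1/(1-(1-q)s)$, and the pole is at distance at least $q/N$ from $I$. For the $t$-distribution,

$$\ell(s)=\log(N/2)+\operatorname{arcsinh}v-\tfrac12\log(1+v^2)$$

is holomorphic for $|\operatorname{Im}v|<1$, and $\ell'(s)=(\sqrt{1+v^2}-v)/(1+v^2)$. All required bounds are therefore polynomial. ∎

**Corollary 4.9 (Polynomial tails).** Under Tsallis regularization with $0<q<1$ and under Chebyshev regularization, $\pi^\star$ can be sampled exactly for every source $\mu$ and every bounded cost. The running time has scale polynomial in $c_{\max}/\lambda$ and $1/\nu_{\min}$.

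*Proof.* Since $F$ decays polynomially at $-\infty$, the number $F_0=F(\min I)$ is at least inverse polynomial. Assumption 4.1(iii) follows from

$$\mathbb E_{\pi^\star}[(u(x)-u(y))^2]\ge F_0\big(\operatorname{Var}_\mu(u)+\operatorname{Var}_\eta(u)+(\mathbb E_\mu u-\mathbb E_\eta u)^2\big)\ge2F_0\operatorname{Var}_m(u).$$

Lemma 4.8 and Theorem 4.2 complete the proof. ∎

For $q=\frac12$ we have $0\le D_f\le2$, so the plan in Corollary 4.9 is also within $2\lambda$ of optimal for the unregularized problem.

**Corollary 4.10 (Exponential tails).** Let $\mathcal X$ be convex, and let $c(\cdot,y)$ be $L$-Lipschitz for every $y$. Suppose that $\mu$ is absolutely continuous and that $\operatorname{Var}_\mu(g)\le C_P\,\mathbb E_\mu\|\nabla g\|^2$ for all Lipschitz functions $g$. Then the entropically regularized plan can be sampled exactly. The running time has scale polynomial in $c_{\max}/\lambda$, $C_PL^2/\lambda^2$ and $1/\nu_{\min}$.

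*Proof.* We use a standard variance decomposition under $\pi^\star$. Put $g(x)=\mathbb E[u(y)\,|\,x]$ and $U=\mathbb E\operatorname{Var}(u(y)\,|\,x)$. Differentiating the softmax probabilities gives

$$\nabla g(x)=-\operatorname{Cov}\big(u(y),\nabla_xc(x,y)\,|\,x\big)/\lambda.$$

Hence $\operatorname{Var}_\mu(g)\le\Gamma U$ with $\Gamma=C_PL^2/\lambda^2$. Let $\mathcal E=\mathbb E_{\pi^\star}[(u(x)-u(y))^2]=U+\mathbb E_\mu[(u-g)^2]$ and $a=\mathbb E_\nu u=\mathbb E_\mu g$. Then

$$\mathbb E_\nu[(u-a)^2]=U+\operatorname{Var}_\mu(g)\le(1+\Gamma)\mathcal E,\qquad\mathbb E_\mu[(u-a)^2]\le2(1+\Gamma)\mathcal E.$$

As $\eta\le\nu/\nu_{\min}$, we obtain $\operatorname{Var}_m(u)\le2(1+\Gamma)\mathcal E/\nu_{\min}$, which is Assumption 4.1(iii). ∎

**Example 4.11 (Disconnected sources).** Corollary 4.10 fails for general sources. Let $\mathcal X=\mathcal Y=\{0,1\}$ and $c(x,y)=|x-y|^2$, let $\nu$ be uniform, and let $\mu_\pm(\{0\})=\frac12\pm\theta$. The entropic plans satisfy

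$$\pi_\pm(0,1)-\pi_\pm(1,0)=\pm\theta\qquad\text{and}\qquad\pi_\pm(0,1)\,\pi_\pm(1,0)\le e^{-2/\lambda}.$$

Thus $\pi_+(0,1)\ge\theta$ and $\pi_-(0,1)\le e^{-2/\lambda}/\theta$. Suppose that $n$ samples suffice for total variation error $\varepsilon=e^{-2/\lambda}$ for every source, and take $\theta=1/(5\sqrt n)$. The integral in (4) is then at most $1+1/n$. So either $\theta<2\varepsilon$ or $\theta^2/4\le6\varepsilon/\theta$, and in both cases $n=\Omega(e^{1/\lambda})$. With polynomial tails, the same accuracy requires only polynomially many samples in $1/\lambda$.

*Proof of Theorem 2.1.* Cube instances have $c_{\max}=\mathcal O(d)$, $L=\mathcal O(\sqrt d)$ and $C_P\le1$. Corollaries 4.9 and 4.10 thus give exact samplers of polynomial scale. Appendix B converts them into Turing machines, and Theorem 3.1 covers the remaining models. ∎

## Appendix A. Proof of Lemma 4.4

We follow the envelope construction of Nacu and Peres (2005) in the sequential form of Łatuszyński et al. (2011). After rescaling and randomized rounding we may assume that $B=1$ and that the estimator returns $\pm1$. Let $s_n$ be the mean of $n$ runs, where $n=n_0,4n_0,16n_0,\dots$ and $n_0=\lceil64\varepsilon^{-4}\rceil$. Put $J_i=[\alpha+i\varepsilon,\beta-i\varepsilon]$, let $\operatorname{pr}$ be the projection onto $J_1$, and define

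$$d_n(s)=\frac{2\operatorname{dist}(s,J_3)}{\varepsilon\sqrt n}+8e^{-n\varepsilon^2/2},\qquad L_n=\operatorname{pr}(s_n)-d_n(s_n),\qquad U_n=\operatorname{pr}(s_n)+d_n(s_n).$$

Set $\bar L_{n_0}=\alpha$ and $\bar U_{n_0}=\beta$, as well as $\bar L_{4n}=\mathbb E[L_n|s_{4n}]$ and $\bar U_{4n}=\mathbb E[U_n|s_{4n}]$. These are hypergeometric averages, which do not depend on $a$ and take $\mathcal O(n)$ steps to compute.

We claim that $\bar L_n\le L_n\le U_n\le\bar U_n$. For $n_0$ this holds because $d_{n_0}\le\varepsilon$. For later stages, condition on $s_{4n}=s$. Convexity of $d_n$ gives

$$\mathbb E\,d_n(s_n)-d_{4n}(s)\ge\frac{\operatorname{dist}(s,J_3)}{\varepsilon\sqrt n}+4e^{-n\varepsilon^2/2}.$$

We must show that the right-hand side dominates $|\mathbb E\operatorname{pr}(s_n)-\operatorname{pr}(s)|$. This difference is at most $\mathbb E|s_n-s|\le1/\sqrt n$, which suffices if $s\notin J_2$. If $s\in J_2$, it is at most $2\,\mathbb P(|s_n-s|>\varepsilon)\le4e^{-n\varepsilon^2/2}$, by the inequality of Hoeffding (1963) for sampling without replacement. The claim follows.

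At stage $n$, output $\beta$ with probability $(L_n-\bar L_n)/(\bar U_n-\bar L_n)$, output $\alpha$ with probability $(\bar U_n-U_n)/(\bar U_n-\bar L_n)$, and continue otherwise. Given $s_n$, the decisions made so far are independent of $s_{4n}$. By induction, conditionally on $s_n$, the procedure has output $\beta$ by stage $n$ with probability $(L_n-\alpha)/(\beta-\alpha)$, and it is still running with probability $(U_n-L_n)/(\beta-\alpha)$.

Since $a\in J_4$, Hoeffding's inequality bounds the mean of the latter probability by $(3/\varepsilon)e^{-n\varepsilon^2/2}$. This gives the scale $\mathcal O(\varepsilon^{-4})$. As $L_n\to a$ almost surely, the output has mean $a$. ∎

## Appendix B. Finite Precision

Consider a cube instance, and stop the sampler after $n=kK^{\mathcal O(1)}$ steps. This changes its output law by at most $2^{-k-1}$.

The procedure of Lemma 4.6 consists of Lipschitz operations and sign tests that are analyzed with a margin. Its guarantee persists, with a constant factor more samples, if all numbers are rounded to polynomially many digits. We take the rounded procedure as the definition of $\hat\omega$. This is legitimate because Section 4.3 uses only the statement of the lemma.

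Elsewhere, real numbers influence the course of the algorithm only through the probabilities of discrete random choices. Each such probability is a known constant, a Lipschitz function of sampled points with constant $K^{\mathcal O(1)}$, or one of the ratios in Appendix A, whose denominators are at least $e^{-n}$. It can therefore be computed to within $2^{-k-2}/n$ in polynomial time from polynomially many digits of the samples. Coupling the rounded algorithm with the exact one shows that the total error is at most $2^{-k}$.

## References

S. Aaronson and A. Arkhipov. The computational complexity of linear optics. *Theory of Computing*, 9, 2013.

S. Beigi, O. Etesami, M. Mahmoody, and A. Najafi. New algorithmic directions in optimal transport and applications for product spaces. arXiv:2509.21502, 2025.

J. Blanchet and P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. In *Winter Simulation Conference*, 2015.

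M. Blondel, V. Seguy, and A. Rolet. Smooth and sparse optimal transport. In *Artificial Intelligence and Statistics*, 2018.

E. Cohen and M. Roghani. Optimal LCA and sublinear estimation for bipartite matching in $\Delta^{O(1/\varepsilon)}$ queries. arXiv:2611.06024, 2026.

M. Cuturi. Sinkhorn distances: Lightspeed computation of optimal transport. In *Advances in Neural Information Processing Systems*, 2013.

S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. arXiv:1703.04143, 2017.

M. Dyer and A. Frieze. On the complexity of computing the volume of a polyhedron. *SIAM Journal on Computing*, 17, 1988.

A. Genevay, M. Cuturi, G. Peyré, and F. Bach. Stochastic optimization for large-scale optimal transport. In *Advances in Neural Information Processing Systems*, 2016.

T. Gonzalez and G. Mena. Statistical rates for entropic optimal transport in the discrete to subGaussian regime. arXiv:2609.26647, 2026.

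A. González-Sanz, M. Nutz, and A. Stromme. Finite-sample bounds for regularized optimal transport. arXiv:2606.25947, 2026.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

J. Jeon. Sharp error asymptotics for expected batch optimal transport plans: the semidiscrete case. arXiv:2612.01230, 2026.

L. Kantorovich. On the transfer of masses. *Doklady Akademii Nauk*, 37, 1942.

M. Keane and G. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 4, 1994.

K. Łatuszyński, I. Kosmidis, O. Papaspiliopoulos, and G. Roberts. Simulating events of unknown probabilities via reverse time martingales. *Random Structures & Algorithms*, 38, 2011.

C. Lautemann. BPP and the polynomial hierarchy. *Information Processing Letters*, 17, 1983.

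G. Monge. Mémoire sur la théorie des déblais et des remblais. *Histoire de l'Académie Royale des Sciences de Paris*, 1781.

B. Muzellec, R. Nock, G. Patrini, and F. Nielsen. Tsallis regularized optimal transport and ecological inference. In *AAAI Conference on Artificial Intelligence*, 2017.

Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 15, 2005.

K. Natarajan, M. Song, and C.-P. Teo. Persistency model and its applications in choice modeling. *Management Science*, 55, 2009.

A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19, 2009.

R. Paes Leme and R. Niazadeh. Combinatorial Bernoulli factories with polynomially many coins. arXiv:2611.17223, 2026.

L. Stockmeyer. On approximation algorithms for #P. *SIAM Journal on Computing*, 14, 1985.

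B. Taşkesen, S. Shafieezadeh-Abadeh, and D. Kuhn. Semi-discrete optimal transport: Hardness, regularization and numerical solution. arXiv:2103.06263, 2021.

B. Taşkesen, S. Shafieezadeh-Abadeh, D. Kuhn, and K. Natarajan. Discrete optimal transport with independent marginals is #P-hard. arXiv:2203.01161, 2022.

S. Toda. PP is as hard as the polynomial-time hierarchy. *SIAM Journal on Computing*, 20, 1991.

L. Valiant. The complexity of computing the permanent. *Theoretical Computer Science*, 8, 1979.
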